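# LEAST FAVOURABLE PAIRS BEYOND THE ERROR EXPONENT IN STATISTICAL DISCRIMINATION BETWEEN COMPACT CONVEX FAMILIES

Claude

*Autonomous unpublished manuscript*

**1.** Let $\mathcal F_1$ and $\mathcal F_2$ be non-empty convex families of probability distributions on a complete separable metric space $\mathcal X$, both compact in the weak topology, and let $\pi_1,\pi_2>0$ be their prior probabilities. We receive $n$ independent observations from one unknown member of one family, and have to name the family. A rule is a pair $\phi=(\phi_1,\phi_2)$ of non-negative Borel functions on $\mathcal X^n$ with $\phi_1+\phi_2=1$, where $\phi_i$ is the probability of naming $\mathcal F_i$. Its error at $F=(F_1,F_2)\in\mathcal F=\mathcal F_1\times\mathcal F_2$ is

$$e_n(\phi,F)=\pi_1\int\phi_2\,dF_1^n+\pi_2\int\phi_1\,dF_2^n. \tag{1.1}$$

Put $R_n=\inf_\phi\sup_F e_n(\phi,F)$ and $B_n(F)=\inf_\phi e_n(\phi,F)$, so that $\sup_F B_n(F)\le R_n$.

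For $n=1$ and families with given means and covariances, Isii and Taga [9] proved that these two values are equal and computed them. For $n\ge2$ the product measures no longer form convex families, and duality gives no such equality. Our purpose is to recover the minimax theorem in the limit, in the form $R_n/B_n(F^*)\to1$ with one fixed pair $F^*$, and to evaluate $R_n$ up to a factor $1+o(1)$.

We do this when certain extremal pairs satisfy a non-degeneracy condition and have non-lattice log-likelihood ratios. We also do it for all disjoint families of strictly positive distributions on a finite set. Without any such condition, the ratio is shown to stay bounded. For the families of [9] in dimension at least two, the conditions hold for almost all means and covariances, and the asymptotic value of $R_n$ is explicit.

**2.** For a pair $F$, let $f_1,f_2$ be the densities with respect to $F_1+F_2$; integrals with no measure shown are taken with respect to this sum. For $0<s<1$ put

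$$H_s(F)=\int f_1^sf_2^{1-s},\qquad \rho(s)=\sup_{F\in\mathcal F}H_s(F),\qquad \rho=\inf_{0<s<1}\rho(s).$$

We shall see that $R_n\le\rho^n$, so we assume $\rho>0$. When $H_s(F)>0$, let $\omega_{s,F}$ be the law of $\log(f_1/f_2)$ under the density $f_1^sf_2^{1-s}/H_s(F)$. Let $\mathcal K(s,\tau)$ be the set of $F\in\mathcal F$ such that $H_s(F)=\rho(s)$ and $\omega_{s,F}$ has mean $\tau$.

Call $F\in\mathcal F$ *critical* if $\inf_sH_s(F)=\rho$. Call the problem *singular* if some critical pair has $F_2(f_1>0)=\rho$ or $F_1(f_2>0)=\rho$, and *regular* otherwise. In particular, the problem is regular if $\rho<1$ and the two members of each critical pair are mutually absolutely continuous. A law is *lattice* if it is carried by an arithmetic progression, and the largest possible step is its *span*.

**Lemma** *Critical pairs exist. If $\mathcal K(s,\tau)$ is not empty, the variance of $\omega_{s,F}$ attains a minimum $v(s,\tau)$ on it. In the regular case $\rho(s)=\rho$ for exactly one $s$, the critical pairs form the set $\mathcal K(s,0)$, and $v(s,0)>0$.*

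In the regular case, the laws $\omega_{s,F}$ of critical pairs at this $s$ will be called critical laws. We write $v=v(s,0)$, and $F^*$ denotes a critical pair whose law has variance $v$.

**Theorem 1** (i) *If the problem is regular and every critical law is non-lattice, then*

$$R_n\sim B_n(F^*)\sim\frac{\pi_1^s\pi_2^{1-s}}{s(1-s)}\,\frac{\rho^n}{\sqrt{2\pi nv}}, \tag{2.1}$$

*and non-randomized rules attain this asymptotic value.*

(ii) *If the problem is regular and all critical laws are lattice with the same span $h$, then*

$$R_n\le(1+o(1))\,\pi_1^s\pi_2^{1-s}\frac{\kappa\,\rho^n}{\sqrt{2\pi nv}},\qquad \kappa=h\Big(1+\frac1{e^{sh}-1}+\frac1{e^{(1-s)h}-1}\Big). \tag{2.2}$$

*Let $u_0$ be an atom of $\omega_{s,F^*}$. Along any sequence of $n$ for which $nu_0-\log(\pi_2/\pi_1)\to0$ modulo $h$, equality holds in (2.2) and $R_n\sim B_n(F^*)$.*

(iii) *If $\mathcal X$ is finite, the families are disjoint and all their members are strictly positive, then the problem is regular and $R_n\sim B_n(F^*)$, whether or not the critical laws are lattice.*

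(iv) *In every case there are a critical pair $F^*$ and a constant $C$, depending on the families and the priors, such that $R_n\le CB_n(F^*)$ for all $n$. Both sides have exact order $\rho^n/\sqrt n$ in the regular case and $\rho^n$ in the singular case.*

The two kinds of error can also be controlled separately.

**Theorem 2** *Suppose that $\mathcal K(s,\tau)$ is not empty and that $\omega_{s,F}$ is non-lattice for every $F$ in it. Let*

$$\log\alpha_n=n\{\log\rho(s)+(1-s)\tau\}+o(\sqrt n),$$

*and let $\beta_n$ be the infimum of $\sup_{F_2}\int\phi_1\,dF_2^n$ over rules with $\sup_{F_1}\int\phi_2\,dF_1^n\le\alpha_n$. Then*

$$\{(1-s)\alpha_n\}^s\{s\beta_n\}^{1-s}\sim\frac{\rho(s)^n}{\sqrt{2\pi n\,v(s,\tau)}}. \tag{2.3}$$

*The same relation holds when $\mathcal F$ is reduced to a single pair attaining $v(s,\tau)$.*

Families defined by moments need not be closed, but this causes no difficulty.

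**Theorem 3** *Let $\mathcal F_i$ consist of all distributions on $R^p$ with specified moments up to order $2m$, and suppose that each $\mathcal F_i$ contains a distribution with a density.*

(i) *The weak closures are convex and compact, and passing to them changes none of $R_n$, $\sup_FB_n(F)$, $\beta_n$. Thus Theorems 1 and 2 apply, with pairs taken from the closures. The problem is regular if the two specifications differ at some order below $2m$.*

(ii) *Let $m=1$, with means $\mu_1\ne\mu_2$ and non-singular covariance matrices $\Sigma_1,\Sigma_2$. Put*

$$M_i=\begin{pmatrix}1&\mu_i'\\ \mu_i&\Sigma_i+\mu_i\mu_i'\end{pmatrix},\qquad T=M_2^{-1}M_1,\qquad e=(1,0,\dots,0)'.$$

*Then $\rho(z)=e'M_2T^ze$. Let $s$ minimize this function, and let $\lambda_0,\dots,\lambda_r$ be the distinct eigenvalues of $T$ at which $e$ has a non-zero component. There is only one critical law, and its atoms are the $\log\lambda_j$. Unless these lie in one arithmetic progression,*

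$$\inf_\phi\sup_Fe_n(\phi,F)\sim\sup_F\inf_\phi e_n(\phi,F)\sim\frac{\pi_1^s\pi_2^{1-s}}{s(1-s)}\,\frac{\rho^{\,n+1/2}}{\sqrt{2\pi n\,\rho''(s)}}. \tag{2.4}$$

*For $p\ge2$, (2.4) holds for Lebesgue-almost all $(\mu_1,\mu_2,\Sigma_1,\Sigma_2)$.*

Huber and Strassen [8] found a pair that is exactly least favourable for every $n$ when the families are generated by 2-alternating capacities. Theorem 1 is an asymptotic counterpart that needs no capacity structure.

For general convex families, the bound $\rho^n$ and the error exponents go back to Le Cam [10] and Birgé [3]. See also [5, 6], and [11] for moment families. Vera-Sigüenza and Esposito [17] give finite-sample bounds and identify a pair that is least favourable for the exponent. Exact constants are known for a single pair [2], and for a simple hypothesis against finitely many alternatives [7]. We know of no earlier determination of the constant for general convex families. The choice of minimal variance among extremal pairs has a parallel in Strassen's coding theorem [15].

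The formula for $\rho(z)$ in Theorem 3, and the integral representation behind it, are special cases of the spectral formula of Bach [1]; we include a short derivation. For $p=1$ and equal variances the exponent also appears in [16]. The case $p=n=1$ is that of Chernoff [4].

Two examples in Section 7 mark the limits of Theorem 1. In the first, the likelihood ratio rule of $F^*$ misses the minimax error by a factor of order $\sqrt n$, so a different rule is needed. In the second, which is Chernoff's problem with $n$ odd, no fixed pair satisfies $R_n\sim B_n(F)$, so the non-lattice condition cannot be dropped from (i). We do not determine the constant in the singular case, or in the lattice cases not covered by (ii) and (iii).

**3.** The proofs use duality twice. The dual of maximizing $H_s$ supplies a statistic $\psi$ with the right exponent, but says nothing about the spread of $\psi$, which governs the constant. We therefore sort the members of each family by the law of $\psi$ after tilting. These laws live on the real line, so those far from the critical laws can be covered by finitely many convex cells, whatever $\mathcal X$ is. Duality then separates each cell from the opposite family with a strictly better exponent. Combining tests over a finite convex cover is a device of Le Cam and Birgé; what matters here is the choice of cells.

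With $\psi$ and $g$ ranging over bounded continuous functions, and $a>0$,

$$H_s(F)=\inf_\psi\Big\{s\int e^{-(1-s)\psi}dF_1+(1-s)\int e^{s\psi}dF_2\Big\}, \tag{3.1}$$

$$Q_a(F):=\int\frac{af_1f_2}{f_1+af_2}=\inf_g\Big\{\int(1-g)^2dF_1+a\int g^2dF_2\Big\}. \tag{3.2}$$

Indeed, the pointwise minimizers are $\log(f_1/f_2)$ and $f_1/(f_1+af_2)$, which may be truncated and approximated by continuous functions. Hence $H_s$ and $Q_a$ are concave and upper semicontinuous in $F$. Also $Q_a\le\min(1,a)$, and Euler's beta integral gives

$$H_s(F)=\frac{\sin\pi s}{\pi}\int_0^\infty Q_a(F)\,a^{s-2}\,da. \tag{3.3}$$

By Sion's theorem [13], supremum and infimum may be interchanged for a function that is concave and upper semicontinuous on a compact convex set in one variable, and convex and continuous on a convex set in the other.

Apply this to (3.1) on a product $\mathcal A_1\times\mathcal A_2$ of non-empty compact convex families, and let $c>\max H_s$ there. We obtain $\psi$ such that the suprema $I_1,I_2$ of the two integrals satisfy $I_1^sI_2^{1-s}\le sI_1+(1-s)I_2<c$. Adding a constant to $\psi$ makes $I_1=I_2$ and preserves $I_1^sI_2^{1-s}$. Thus

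$$\int e^{-(1-s)\psi}dG\le c\quad(G\in\mathcal A_1),\qquad\int e^{s\psi}dG\le c\quad(G\in\mathcal A_2). \tag{3.4}$$

By Markov's inequality, the rule that names the first family when $\sum\psi(x_j)>t$ has errors at most $c^ne^{(1-s)t}$ and $c^ne^{-st}$. In particular $R_n\le\rho^n$.

For a fixed real $\tau$ put $\Gamma(F)=\inf_{0<z<1}e^{-z\tau}H_z(F)$, an upper semicontinuous function. Sion's theorem also gives

$$\max_{\mathcal A_1\times\mathcal A_2}\Gamma=\inf_{0<z<1}e^{-z\tau}\max_{\mathcal A_1\times\mathcal A_2}H_z. \tag{3.5}$$

We need one continuity property:

(C) *If $F^{(k)}\to F$ weakly and $H_s(F^{(k)})\to H_s(F)>0$, then $\omega_{s,F^{(k)}}\to\omega_{s,F}$ weakly and with all moments.*

By semicontinuity and dominated convergence, the positive part of $Q_a(F^{(k)})-Q_a(F)$ tends to zero in $L^1(a^{s-2}da)$. By (3.3) the integral of the difference also tends to zero, so the difference tends to zero in $L^1$. Passing to almost everywhere convergent subsequences and using $Q_a\le\min(1,a)$, we get $H_z(F^{(k)})\to H_z(F)$ for every $z\in(0,1)$. Since $\theta\mapsto H_{s+\theta}(F)/H_s(F)$ is the moment generating function of $\omega_{s,F}$ near zero, (C) follows.

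*Proof of the Lemma.* Critical pairs exist by (3.5) with $\tau=0$.

Suppose that $\mathcal K(s,\tau)$ is not empty, and put $\Gamma_0=e^{-s\tau}\rho(s)$, so that $\Gamma\le\Gamma_0$ on $\mathcal F$. The function $z\mapsto e^{-z\tau}H_z(F)$ is convex, and its logarithmic derivative at $s$ is the mean of $\omega_{s,F}$ minus $\tau$. Hence $\Gamma=\Gamma_0$ exactly on $\mathcal K(s,\tau)$, and this set is compact. By (C), the set

$$\Omega=\{\omega_{s,F}:F\in\mathcal K(s,\tau)\}$$

is weakly compact and the variance attains its minimum.

As $z\to0$ and $z\to1$, $H_z(F)$ tends to $F_2(f_1>0)$ and $F_1(f_2>0)$ respectively. For a critical pair in the regular case, both limits exceed $\rho$. So the convex function $\rho(z)\ge H_z(F)$ attains its infimum at some $s\in(0,1)$. Every critical pair then has $H_z(F)$ minimal at $s$ with value $\rho$, and the critical pairs are exactly $\mathcal K(s,0)$. A critical law of variance zero would give $H_z(F)\equiv\rho$, which is the singular case. Thus $v>0$, the function $H_z(F)$ is strictly convex, and $s$ is unique. ∎

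**4.** We now construct the rules. Suppose that $\mathcal K(s,\tau)$ is not empty, and keep the notation $\Gamma,\Gamma_0,\Omega$. Choose $\psi_n$ satisfying (3.4) on $\mathcal F_1\times\mathcal F_2$ with $c=c_n=\rho(s)(1+n^{-2})$.

For $G\in\mathcal F_1$, let $\nu_{1n}(G)$ be the image under $\psi_n$ of the measure $c_n^{-1}e^{-(1-s)\psi_n}G$. For $G\in\mathcal F_2$, let $\nu_{2n}(G)$ be the image of $c_n^{-1}e^{s\psi_n}G$. These belong to the set $\mathcal M$ of measures of mass at most one on the line. Give $\mathcal M$ the metric

$$d(\nu,\nu')=\sum_k2^{-k}\Big|\int\zeta_k\,d(\nu-\nu')\Big|,$$

where the $\zeta_k$ are dense in the unit ball of $C_0(R)$. Then $\mathcal M$ is compact and its balls are convex. Convergence in $\mathcal M$ to a probability law is weak convergence. The maps $\nu_{in}$ are affine and continuous.

**Proposition 1** *Let $t_n=n\tau+o(n)$, let $\chi:R\to[0,1]$ be Borel, and put*

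$$g_1(y)=e^{(1-s)y}\{1-\chi(y)\},\qquad g_2(y)=e^{-sy}\chi(y).$$

*There are $\varepsilon_n\to0$ and rules, non-randomized if $\chi$ is an indicator, such that*

$$\begin{aligned}\sup_{G\in\mathcal F_1}\int\phi_2\,dG^n&\le c_n^ne^{(1-s)t_n}\{J_n(g_1)+o(n^{-1/2})\},\\ \sup_{G\in\mathcal F_2}\int\phi_1\,dG^n&\le c_n^ne^{-st_n}\{J_n(g_2)+o(n^{-1/2})\}.\end{aligned} \tag{4.1}$$

*Here $J_n(g)$ is the supremum of $\int g(y-t_n)\,d\nu^{*n}(y)$ over those measures $\nu=\nu_{in}(G)$ that have $d(\nu,\Omega)<\varepsilon_n$, and is zero if there are none.*

*Proof.* (a) Suppose that $\Gamma(F^{(n)})\to\Gamma_0$ along some subsequence. We show that, along a further subsequence, $\nu_{1n}(F_1^{(n)})$ and $\nu_{2n}(F_2^{(n)})$ converge to a member of $\Omega$.

We may assume $F^{(n)}\to F$, and then $F\in\mathcal K(s,\tau)$ by semicontinuity. Since $e^{s\tau}\Gamma\le H_s\le\rho(s)$, we have $H_s(F^{(n)})\to\rho(s)$. Therefore $\omega_{s,F^{(n)}}\to\omega_{s,F}$ by (C).

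With the densities of $F^{(n)}$, put

$$w_1=e^{-(1-s)\psi_n}f_1,\qquad w_2=e^{s\psi_n}f_2,\qquad w=w_1^sw_2^{1-s}=f_1^sf_2^{1-s}.$$

For $s\le\frac12$, the inequality of the means gives $2s\sqrt{w_1w_2}+(1-2s)w_2\ge w$. Together with the symmetric case, this yields

$$\min(s,1-s)\int(\sqrt{w_1}-\sqrt{w_2})^2\le\int\{sw_1+(1-s)w_2-w\}\le c_n-H_s(F^{(n)})\to0.$$

Hence $\int|w_1-w_2|\to0$. As $w$ lies between $w_1$ and $w_2$, also $\int|w_i-w|\to0$.

Where $w>0$, we have $\log(w_1/w_2)=\log(f_1/f_2)-\psi_n$. If this exceeds $\eta$ in absolute value, then $|w_1-w_2|\ge(1-e^{-\eta})w$. So $\log(f_1/f_2)-\psi_n\to0$ in probability under the density $w/H_s(F^{(n)})$. It follows that both $\nu_{in}(F_i^{(n)})$ converge to $\omega_{s,F}$.

(b) Fix $\varepsilon>0$. Cover the compact set $\{\nu:d(\nu,\Omega)\ge\varepsilon\}$ by closed balls $D_1,\dots,D_N$ that do not meet $\Omega$. Define

$$\mathcal F_i^k=\{G\in\mathcal F_i:\nu_{in}(G)\in D_k\}\quad(1\le k\le N),\qquad\mathcal F_i^0=\{G\in\mathcal F_i:d(\nu_{in}(G),\Omega)<\varepsilon\}.$$

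These sets depend on $n$, but $N$ does not. They cover $\mathcal F_i$, and those with $k\ge1$ are convex and compact. Empty cells are discarded.

By (a), there is $\Gamma_1<\Gamma_0$ such that, for all large $n$ and all $k\ge1$, the maximum of $\Gamma$ on $\mathcal F_1^k\times\mathcal F_2$ and on $\mathcal F_1\times\mathcal F_2^k$ is less than $\Gamma_1$. Otherwise some closed ball $D_k$ would contain a member of $\Omega$.

By (3.5), each of these products has $\max H_z<\Gamma_1e^{z\tau}$ for some $z$. By (3.4) with threshold $n\tau$, it therefore admits a non-randomized rule with errors at most $\Gamma_1^ne^{n\tau}$ and $\Gamma_1^n$. Let $\delta_{1k}$ and $\delta_{2k}$ be the indicators that these rules, for $\mathcal F_1^k\times\mathcal F_2$ and $\mathcal F_1\times\mathcal F_2^k$ respectively, name the first family.

(c) Put $\delta_0=\chi(\sum_j\psi_n(x_j)-t_n)$ and

$$\phi_1=\max\Big\{\max_k\delta_{1k},\ \min\big(\delta_0,\min_k\delta_{2k}\big)\Big\},$$

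with an empty maximum equal to 0 and an empty minimum equal to 1. We use the following pointwise bounds, according to the cell containing the true distribution:

$$\begin{array}{ll}\phi_2\le1-\delta_{1k}\ \text{ for }\mathcal F_1^k,&\phi_2\le1-\delta_0+\sum_l(1-\delta_{2l})\ \text{ for }\mathcal F_1^0,\\[2pt] \phi_1\le\delta_{2k}+\sum_l\delta_{1l}\ \text{ for }\mathcal F_2^k,&\phi_1\le\delta_0+\sum_l\delta_{1l}\ \text{ for }\mathcal F_2^0.\end{array}$$

The terms not involving $\delta_0$ contribute at most $(N+1)\Gamma_1^ne^{n\tau}$ and $(N+1)\Gamma_1^n$ to the two errors. These are exponentially smaller than

$$c_n^ne^{(1-s)t_n}=\Gamma_0^ne^{n\tau+o(n)}\qquad\text{and}\qquad c_n^ne^{-st_n}=\Gamma_0^ne^{o(n)}.$$

For the remaining terms, the definition of $\nu_{in}$ gives

$$\int(1-\delta_0)\,dG^n=c_n^ne^{(1-s)t_n}\int g_1(y-t_n)\,d\nu_{1n}(G)^{*n}(y)\qquad(G\in\mathcal F_1),$$

$$\int\delta_0\,dG^n=c_n^ne^{-st_n}\int g_2(y-t_n)\,d\nu_{2n}(G)^{*n}(y)\qquad(G\in\mathcal F_2).$$

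This proves (4.1) with any fixed $\varepsilon$. A diagonal argument allows $\varepsilon=\varepsilon_n$ to tend to zero slowly. ∎

**5.** The measures in $J_n$ are only weakly close to $\Omega$, so their moments are not controlled. A one-sided local limit theorem is nevertheless available. A circumflex denotes the Fourier transform.

**Proposition 2** *Let $\nu_n\in\mathcal M$ converge to a probability law $\omega$ of variance $\sigma^2\in(0,\infty)$. Then*

$$\sup_x\nu_n^{*n}([x,x+1])=O(n^{-1/2}). \tag{5.1}$$

*Let $g\ge0$ be continuous and exponentially decreasing at $\pm\infty$, and suppose that $\hat g(\xi)=0$ at every $\xi\ne0$ with $|\hat\omega(\xi)|=1$. Then*

$$\limsup_n\ \sigma\sqrt{2\pi n}\,\sup_x\int g(y-x)\,d\nu_n^{*n}(y)\le\int g(y)\,dy. \tag{5.2}$$

*Proof.* Normalizing $\nu_n$ only increases the left sides, so assume that it has mass one. Let $\sigma_1<\sigma_2<\sigma$. For a suitable $M$ and all large $n$, weak convergence gives

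$$\iint_{|y-y'|<M}(y-y')^2\,d\nu_n\,d\nu_n>2\sigma_2^2.$$

Since $1-|\hat\nu_n(\xi)|^2=\iint\{1-\cos\xi(y-y')\}\,d\nu_n\,d\nu_n$, there is $\delta>0$ such that, for large $n$,

$$|\hat\nu_n(\xi)|\le e^{-\sigma_1^2\xi^2/2}\qquad(|\xi|\le\delta). \tag{5.3}$$

Esseen's inequality [12] bounds the mass of a unit interval by a constant depending on $\delta$ times the integral of the modulus of the characteristic function over $[-\delta,\delta]$. This gives (5.1).

Next let $\Delta(\xi)=(1-|\xi|/\delta)_+$ and $k=\lfloor n/2\rfloor$. Both $\Delta$ and $|\hat\nu_n|^{2k}$ are positive definite, so Parseval's relation gives, for every $\xi_0$,

$$\int\Delta(\xi-\xi_0)|\hat\nu_n|^{2k}d\xi\le\int\Delta(\xi)|\hat\nu_n|^{2k}d\xi=O(n^{-1/2}).$$

Hence $\int_{-L}^L|\hat\nu_n|^nd\xi=O(n^{-1/2})$ for each fixed $L$.

Let $g_L$ be the convolution of $g$ with the Fejér kernel of bandwidth $L$. Then

$$\int g_L(y-x)\,d\nu_n^{*n}(y)\le\frac1{2\pi}\int_{-L}^L|\hat g|\,|\hat\nu_n|^n\,d\xi.$$

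By (5.3), the range $|\xi|\le\delta$ contributes at most $\int g\,dy/(\sigma_1\sqrt{2\pi n})$. On the compact set where $\delta\le|\xi|\le L$ and $|\hat g|\ge\eta$, we have $|\hat\omega|<1$. Since $\hat\nu_n\to\hat\omega$ uniformly there, its contribution is exponentially small. The rest contributes $\eta\,O(n^{-1/2})$, with $\eta$ arbitrary.

Finally, translations are uniformly bounded in the norm $\sum_j\sup_{[j,j+1]}|\cdot|$ and act continuously on $g$ in that norm. So $g_L\to g$ in it as $L\to\infty$. By (5.1) we may replace $g_L$ by $g$, and letting $\sigma_1\to\sigma$ proves (5.2). ∎

Suppose now that $v(s,\tau)>0$. Any sequence of measures nearly attaining $J_n(g)$ has a subsequence converging to a member of $\Omega$, whose variance is at least $v(s,\tau)$. Proposition 2 applies equally along subsequences. Therefore $J_n(g)=O(n^{-1/2})$ for every bounded, exponentially decreasing $g$, and

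$$\limsup_n\sqrt{2\pi n\,v(s,\tau)}\;J_n(g)\le\int g\,dy \tag{5.4}$$

if $g$ satisfies the conditions of Proposition 2 for every $\omega\in\Omega$.

**6.** For a single pair, put $k(y)=\min(e^{(1-s)y},e^{-sy})$. Then

$$\int\min(f_1^{\otimes n},e^tf_2^{\otimes n})=H_s(F)^ne^{(1-s)t}\int k(y-t)\,d\omega_{s,F}^{*n}(y). \tag{6.1}$$

For $t=\log(\pi_2/\pi_1)$, $B_n(F)$ is $\pi_1$ times the left side, and $\pi_1e^{(1-s)t}=\pi_2e^{-st}=\pi_1^s\pi_2^{1-s}$.

Let $\omega_{s,F}$ have mean $\tau$ and variance $v>0$, and let $t=n\tau+o(\sqrt n)$. By the local limit theorems of Stone [14] and Gnedenko (see [12]), $\sqrt{2\pi nv}\,\omega_{s,F}^{*n}$ translated by $-t$ is asymptotically Lebesgue measure on bounded intervals in the non-lattice case. In the lattice case it gives mass $h+o(1)$ to each lattice point in such intervals. With (5.1) to control the tails, $\sqrt{2\pi nv}$ times the last integral in (6.1) equals

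$$\frac1{s(1-s)}+o(1)\qquad\text{or}\qquad h\sum_{j\in\mathbb Z}k(nu_0-t+jh)+o(1), \tag{6.2}$$

respectively. The second expression is a positive, continuous, periodic function of $nu_0-t$, with value $\kappa$ at zero.

*Proof of Theorem 1.* In the regular case take $\tau=0$ and $t_n=t=\log(\pi_2/\pi_1)$. Note that $c_n^n\sim\rho^n$ and $B_n(F^*)\le R_n$.

(i) Let $\chi$ be the indicator of $(0,\infty)$. Then $g_1$ and $g_2$ have continuous, exponentially decreasing majorants with integrals arbitrarily close to $1/(1-s)$ and $1/s$. The Fourier condition is void for non-lattice laws. So (4.1) and (5.4) give the upper bound in (2.1), and (6.2) gives the asymptotic value of $B_n(F^*)$.

(ii) Write $[x]_0^1=\min(1,\max(0,x))$, and put

$$A=\frac1{e^{(1-s)h}-1},\qquad A'=\frac1{e^{sh}-1},\qquad K=1+A+A'=\kappa/h,$$

$$\chi_1(y)=[sKe^{-(1-s)y}-A]_0^1,\qquad\chi_2(y)=[(1-s)Ke^{sy}-A']_0^1.$$

The function $\chi_1$ falls from 1 to 0 over an interval of length exactly $h$. For $y$ in that interval,

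$$\sum_je^{(1-s)(y+jh)}\chi_1(y+jh)=e^{(1-s)y}\{\chi_1(y)+A\}=sK.$$

So $e^{(1-s)y}\chi_1(y)$ has integral $s\kappa$, and its Fourier transform vanishes at the non-zero multiples of $2\pi/h$. The same holds for $e^{-sy}\chi_2(y)$, with integral $(1-s)\kappa$.

Since $se^{-(1-s)y}+(1-s)e^{sy}\ge1$, we have $\chi_1+\chi_2\ge1$. Take $\chi=1-\chi_1\le\chi_2$. Then (4.1) and (5.4) give (2.2), and (6.2) gives the assertion about equality.

(iii) Disjointness gives $\rho<1$, and positivity then gives regularity. Put $\psi=\log(f_1^*/f_2^*)$. Differentiating $H_s$ along segments issuing from $F^*$ shows that $\psi$ satisfies (3.4) with $c=\rho$, so we may take $\psi_n=\psi$.

For any critical pair, this $\psi$ attains the infimum in (3.1), which forces $\log(f_1/f_2)=\psi$. Hence all critical laws have support $\psi(\mathcal X)$. If they are non-lattice, use (i).

Otherwise they have a common span $h$, and all the measures in $J_n$ are carried by $u_0+h\mathbb Z$. Fourier inversion over $[-\pi/h,\pi/h]$, together with (5.3) and $|\hat\omega|<1$ away from zero in that interval, bounds every atom of their $n$-fold convolutions by $(1+o(1))h/\sqrt{2\pi nv}$. With $\chi$ as in (i) we have $g_1+g_2=k$, so (4.1) matches (6.2).

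(iv) In the regular case, (4.1) and $J_n=O(n^{-1/2})$ give the upper bound, and (6.2) gives the lower bound.

In the singular case $R_n\le\rho^n$. Take a critical pair with, say, $F_2(f_1>0)=\rho$. Let $U=\log(f_1/f_2)$ under $F_2$ conditioned on $f_1>0$, and let $S_n$ be a sum of $n$ independent copies of $U$. Then

$$B_n(F)\ge\min(\pi_1,\pi_2)\,\rho^n\Pr(S_n\ge0).$$

It remains to bound this probability away from zero, and we may assume $U\not\equiv0$.

We have $Ee^U<\infty$, and $\Lambda(z):=Ee^{zU}-1=H_z(F)/\rho-1\ge0$. Letting $z\to0$ in $\Lambda(z)/z$ shows that $0\le EU<\infty$. With $\gamma(x)=e^x-1-x$, Fatou's lemma gives

$$\Lambda(z)=zEU+E\gamma(zU)\ge cz^2$$

for some $c>0$ and small $z$. Also $\gamma(2x)\le4\gamma(x)$ for $x\le0$, while $E[\gamma(2zU);U>0]=O(z^2)$. Thus $\Lambda(2z)\le C'\Lambda(z)$ for small $z$.

For large $n$ choose $z$ with $\Lambda(z)=1/n$, and put $Z=e^{zS_n}$. Then $EZ\ge2$ and $EZ^2\le e^{C'}$, so

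$$1\le E[Z;Z\ge1]\le\{e^{C'}\Pr(S_n\ge0)\}^{1/2}.$$

In both cases $B_n(F^*)>0$ for every $n$, so the constant can be chosen to cover all $n$. ∎

*Proof of Theorem 2.* Put $A_n=\rho(s)^n/\sqrt{2\pi n\,v(s,\tau)}$, and define $t_n$ by $A_ne^{(1-s)t_n}=(1-s)\alpha_n$. Then $t_n=n\tau+o(\sqrt n)$.

Apply (4.1) and (5.4) as in part (i) above, with threshold $t_n-\eta$ for a fixed $\eta>0$. The first error is eventually below $\alpha_n$, and the second is at most $(1+o(1))e^{s\eta}A_ne^{-st_n}/s$.

Conversely, apply (6.1) and (6.2) to a pair attaining $v(s,\tau)$. Any rule with errors $\alpha\le\alpha_n$ and $\beta$ at that pair satisfies

$$\alpha_n+e^{t_n}\beta\ge(1+o(1))\frac{A_ne^{(1-s)t_n}}{s(1-s)},$$

so $\beta\ge(1+o(1))A_ne^{-st_n}/s$. Letting $\eta\to0$ gives $s\beta_n\sim A_ne^{-st_n}$, for the families and for the single pair alike. This is (2.3). ∎

**7.** *Proof of Theorem 3.* (i) The specified moments define a linear functional $L_i$ on polynomials of degree at most $2m$. It is strictly positive, meaning that $L_i(q)>0$ whenever $q\ge0$ and $q\ne0$. By separation, the strictly positive functionals form the interior of the convex cone of moment functionals of measures. In particular, each is represented by a measure.

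Let $\bar{\mathcal F}_i$ be the set of distributions $G$ with $\int q\,dG\le L_i(q)$ for all non-negative $q$ of degree at most $2m$. It is convex, weakly closed and tight. If $G\in\bar{\mathcal F}_i$, then $L_i-(1-\varepsilon)G$ is strictly positive, so some member of $\mathcal F_i$ dominates $(1-\varepsilon)G$. Hence $\mathcal F_i$ is dense in $\bar{\mathcal F}_i$ in total variation. This proves the assertions about closures.

Moments of order below $2m$ are preserved on $\bar{\mathcal F}_i$ by uniform integrability. If they differ, the closures are disjoint and $\rho<1$.

Given $F_1\in\bar{\mathcal F}_1$, the functional $L_2-\delta F_1$ is strictly positive for small $\delta$. So some $G_2\in\mathcal F_2$ dominates $\delta F_1$, and $\rho(z)\ge\delta^{1-z}\to1$ as $z\to1$. Likewise $\rho(z)\to1$ as $z\to0$. Thus $\rho(z)$ has an interior minimizer $s$, and every critical pair $F$ maximizes $H_s$. But

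$$H_s\big(F_1,(1-\varepsilon)F_2+\varepsilon G_2\big)\ge(1-\varepsilon)^{1-s}H_s(F)+(\varepsilon\delta)^{1-s}F_1(f_2=0).$$

Letting $\varepsilon\to0$ forces $F_1(f_2=0)=0$. By symmetry $F_2(f_1=0)=0$, and the problem is regular.

(ii) On affine functions consider the inner products $\langle g,\tilde g\rangle_i=L_i(g\tilde g)$. In coordinates, $\langle g,\tilde g\rangle_1=\langle Tg,\tilde g\rangle_2$, and $e$ is the constant function 1. Decompose $1=\sum_{j=0}^r\ell_j$ with $T\ell_j=\lambda_j\ell_j$. The $\ell_j$ are orthogonal in both inner products. The numbers $p_{ij}=\langle\ell_j,\ell_j\rangle_i=\langle1,\ell_j\rangle_i$ satisfy $\sum_jp_{ij}=1$ and $p_{1j}=\lambda_jp_{2j}$.

The functional $g\mapsto\langle g,\ell_j\rangle_i/p_{ij}$ does not depend on $i$ and takes the value 1 at $g=1$. It is therefore evaluation at a point $b_j$, and $\ell_k(b_j)=\delta_{jk}$. Let $P_i$ give mass $p_{ij}$ to $b_j$. Bessel's inequality gives $\int g^2dP_i\le\langle g,g\rangle_i$. Every non-negative quadratic is a sum of squares of affine functions, so $P_i\in\bar{\mathcal F}_i$.

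The expression in braces in (3.2) bounds $Q_a$ from above for any Borel $g$. Taking $g=\sum_j\lambda_j(\lambda_j+a)^{-1}\ell_j$, we obtain, for every pair $F$ in the closures,

$$Q_a(F)\le\sum_jp_{2j}\frac{a\lambda_j}{\lambda_j+a}=Q_a(P).$$

By (3.3), $\rho(z)=H_z(P)=\sum_jp_{2j}\lambda_j^z=e'M_2T^ze$.

If $F$ is critical, then $H_s(F)=H_s(P)$, so $Q_a(F)=Q_a(P)$ for almost every $a$. Hence $H_z(F)=H_z(P)$ for all $z$, and $\omega_{s,F}=\omega_{s,P}$. This law has atoms $\log\lambda_j$ and variance $\rho''(s)/\rho$, and Theorem 1(i) gives (2.4).

If $r=p$, Bessel's inequality is an equality. The specified moments are then a smooth function of the $p(p+1)+2p$ free parameters of $P$, and this is also the number of specified moments. For $p\ge2$, the parameters for which $\log(\lambda_1/\lambda_0)/\log(\lambda_2/\lambda_0)$ is rational form a null set, and so does its image.

The case $r<p$ means $\det(e,Te,\dots,T^pe)=0$. This determinant is a rational function of the moments. It is non-zero for a pair carried by $p+1$ affinely independent points with distinct likelihood ratios, so it vanishes only on a null set. ∎

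*Example 1.* Let $P_1\ne P_2$ be strictly positive on a finite set, with $P_1(x_0)=P_2(x_0)$ at some point $x_0$. Let $\rho=H_s(P)$ be the minimum of $H_z(P)$. Adjoin a point $x_1$, and let $G$ give masses $\rho$ and $1-\rho$ to $x_0$ and $x_1$. Take for $\mathcal F_1$ the segment from $P_1$ to $G$, and let $\mathcal F_2=\{P_2\}$.

Along the segment $H_s$ is strictly concave, with derivative zero at $P_1$. So $P$ is the only critical pair, the problem is regular, and $R_n=O(\rho^n/\sqrt n)$. If $\pi_1<\pi_2$, the Bayes rule for $P$ names $\mathcal F_2$ at the sample $(x_0,\dots,x_0)$. Its error at $(G,P_2)$ is therefore at least $\pi_1\rho^n$.

*Example 2.* Take $p=m=1$, means $\pm\mu$ with $\mu>0$, unit variances and equal priors. The pair $P$ is carried by $\pm\sqrt{1+\mu^2}$, and $\rho=(1+\mu^2)^{-1/2}$.

For any symmetric two-point pair with $H_{1/2}=H\in(0,1)$, the tilted law is a fair coin. By (6.1), $B_N\sim cH^N/\sqrt N$ for odd $N$ and $B_N\sim cH^{N-1}/\sqrt N$ for even $N$. Here $c$ is continuous in $H$, and the estimates are locally uniform in $H$.

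Now let both populations give mass $\lambda/n$ to the origin, and adjust the two other atoms and their weights symmetrically to keep the specified moments. The conditional two-point pair has $H^2=1-(1-\rho^2)/(1-\lambda/n)$. Counting only samples with at most one zero, we find along odd $n$ that

$$\liminf\frac{R_n}{B_n(P)}\ge\Big(1+\frac\lambda{\rho^2}\Big)\exp\Big\{-\frac{\lambda(1+\rho^2)}{2\rho^2}\Big\},$$

which exceeds 1 for small $\lambda>0$. Every critical pair has the same Bayes error as $P$, and every other pair has an exponentially smaller one. Thus no fixed pair is asymptotically least favourable along odd $n$, although $P$ is so along even $n$ by Theorem 1(ii).
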